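# FOLLOWING THE LEADER WITH APPROXIMATION ALGORITHMS: A TIGHT TRADEOFF BETWEEN RATIO, MEMORY, AND ORACLE CALLS

Claude

*Autonomous unpublished manuscript*

**Abstract.** With an exact optimization algorithm, a player in an $n$-dimensional online linear problem achieves vanishing regret by responding to a perturbed total of the past weight vectors. With an $\alpha$-approximation algorithm, Kakade, Kalai, and Ligett showed that she can still compete with $\alpha$ times the best fixed cost. Their method depends on the order of the past, and they asked whether Hannan's perturbed-leader approach could be adapted instead. We show that no black-box adaptation exists, and we determine what a player must add to it. Consider a player who has free access to the unordered history, carries $M$ further bits between periods, and makes $q$ adaptive calls per period to the approximation algorithm. For nonnegative minimization problems and every fixed $\alpha>1$, the best ratio she can guarantee is
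$$\tilde\Theta\left(\alpha\left(1+\frac{n}{M+\log q}\right)\right).$$
In particular, no efficient rule that ignores the order of the past improves on plain follow-the-leader by more than a polylogarithmic factor. Preserving the approximation ratio requires $\tilde\Omega(n)$ bits of memory or $2^{\tilde\Omega(n)}$ calls. The lower bound is unconditional and uses a fixed deterministic oracle and a nonadaptive adversary. Two new algorithms match it, one using memory and the other using calls.

**Key words.** online linear optimization, approximation algorithms, follow-the-leader, black-box reductions, memory lower bounds

**AMS subject classifications.** 68W27, 68W25, 68Q17

## 1. Introduction

The oldest way to play a repeated game is to keep a tally of the opponent's moves and respond to it. Hannan [10] proved that a random perturbation of the tally turns this rule into one with no regret. Kalai and Vempala [15] made the idea algorithmic: any exact optimizer for a linear problem yields an efficient online algorithm. Exponential weights, smooth fictitious play, and follow-the-regularized-leader all share a feature of Hannan's rule. They depend on what has happened, but not on the order in which it happened.

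In an online linear problem, the player picks a decision $s_t\in\mathcal S$ on period $t$, then sees a weight vector $w_t\in\mathbb R^n$ and pays a cost that is linear in $w_t$. Often the offline problem can be solved only to within a factor $\alpha>1$. Kakade, Kalai, and Ligett [14] showed that any such approximation algorithm gives an online algorithm whose average cost approaches $\alpha$ times that of the best fixed decision. Their algorithm builds on Zinkevich's [21] and maintains a vector that depends on the whole path of play. The faster reductions of Garber [9] and of Hazan, Hu, Li, and Li [11] also maintain path-dependent state.

The appendix of [14] shows that substituting an approximation algorithm directly into Hannan's rule can fail. It ends by asking for a repair that works for all problems. There is much room for one. A player could use other perturbations, reweight or resample the past, call the approximation algorithm many times, and mix the answers. She could even sort the past vectors and run the algorithm of [14] on the result.

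We prove that every such repair loses a factor nearly linear in the dimension. We also determine, up to logarithmic factors, how this loss decreases as the player is given memory or time. The hard problem has a simple description.

*Example 1 (online shelving).* A warehouse stocks $n$ items and receives one request per period. Any item in a certain set $E$ may be left with a supplier, who delivers it at negligible cost. The other items are arranged along a shelf, where the retrieval cost grows geometrically with position until it reaches 1. The manager does not know $E$. She has only a planning program that, given request frequencies, returns a nearly optimal feasible arrangement.

### 1.1. Hannan's approach

Let $L_t=w_1+\dots+w_t$, and let $A$ be the offline algorithm. Hannan's rule plays $A(L_{t-1}+p)$ for a random vector $p$. This is known to preserve the ratio for several special kinds of approximation algorithm:

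- fully polynomial schemes and pointwise approximations [15];
- exact optimizers for a related problem or a restricted range [2, 6];
- suitably rounded relaxations [6, 8].

The counterexamples in [14] concern one call to $A$ on the perturbed total. They do not address what else can be done with $A$.

Other lower bounds in the area concern different resources. Hazan and Koren [12] study exact oracles for unstructured problems. Aggarwal [1] and Weibel et al. [20] determine dimension-free regret rates when calls to an exact linear oracle are limited. Work on experts with bounded memory [17, 18] charges for all storage, whereas we supply the unordered history for free. Closest in spirit is the impossibility of black-box truthful transformations due to Chawla, Immorlica, and Lucier [5]. Like that work, and like value-oracle lower bounds [19], we hide a good solution in a random set.

### 1.2. Informal statement of results

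An *$(M,q)$-reduction* sees the multiset of past weight vectors, keeps $M$ more bits between periods, and makes at most $q$ oracle calls per period. Its computation is otherwise unrestricted. Its *$\beta$-regret* is its average cost minus $\beta$ times the average cost of the best fixed decision. With an exact oracle, Hannan's rule is a $(0,1)$-reduction with vanishing 1-regret. The notation $\tilde O,\tilde\Omega,\tilde\Theta$ hides factors polylogarithmic in $n$ and the horizon $T$.

#### 1.2.1. Lower bound

The following is proved in section 3.

**Result 1.1.** *Let $\alpha>1$ and $\epsilon=\min\{1,\alpha-1\}$. If an $(M,q)$-reduction guarantees expected $\beta$-regret at most $1/256$ at some horizon $T\ge n$, then*
$$\beta=\Omega\left(\frac{\alpha\,\epsilon^2\,n}{(M+\log(qn))\log^5 n}\right).$$

Thus an oracle with ratio $1.001$ can force ratio $\tilde\Omega(n)$ on every efficient rule that ignores order. An oracle with ratio $1+n^{-0.49}$ still forces a polynomial loss.

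The hard sequences consist of standard basis vectors and zero vectors, so a few recent vectors fit into a small memory. The bound therefore also covers optimistic rules that treat the last few vectors specially. In the appendix we deduce that an approximation algorithm cannot, in general, be converted into an exact optimizer over a restricted or regularized range without a nearly linear loss.

#### 1.2.2. Matching algorithms

Plain follow-the-leader has ratio $O(\alpha n\log T)$, so Result 1.1 is nearly tight for efficient rules without memory. In section 4 we match the rest of the tradeoff.

**Result 1.2.** *For $\log(1+T)\le m\le n$, there is a ratio $\beta=O(\alpha(n/m)\log^2(nT))$ at which each of the following has expected $\beta$-regret $\mathrm{poly}(n,\alpha,\log T)/\sqrt T$:*

*(a) a reduction with no memory and $2^{O(m\log(nT))}$ calls per period;*

*(b) a reduction with $O(m\log(nT))$ bits of memory and $\mathrm{poly}(n,T)$ calls per period.*

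*Both use the unordered history only through its sum.*

No reduction can beat the ratio $\alpha$ itself (section 2). Together these statements give the following.

**Result 1.3.** *For $\alpha$ bounded away from 1 and $q$ at least a fixed polynomial in $n$ and $T$, the optimal ratio of an $(M,q)$-reduction is $\tilde\Theta\big(\alpha(1+n/(M+\log q))\big)$.*

Up to logarithmic factors, one bit of memory is worth a doubling of the number of calls.

## 2. Formal definitions

We identify a decision with its cost vector, which is written $\Phi(s)$ in [14]. The $i$th coordinate of $w$ is $w[i]$. Logarithms written $\log$ are to base 2, and $n\ge2$.

**Definition 2.1.** A *problem* is a compact set $\mathcal S\subseteq[0,1]^n$. The legal weight vectors are $\mathcal W=\{w\ge0:\|w\|_1\le1\}$, and the cost of $s$ under $w$ is $s\cdot w$. An *$\alpha$-oracle* is a function $A:\mathbb R^n_+\to\mathcal S$ such that $A(w)\cdot w\le\alpha\min_{s\in\mathcal S}s\cdot w$ for all $w$.

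The sequence $w_1,\dots,w_T\in\mathcal W$ is fixed in advance. We write
$$\mathrm{COST}=\sum_{t=1}^T s_t\cdot w_t,\qquad \mathrm{OPT}=\min_{s\in\mathcal S}s\cdot L_T,$$
and we let $s^*$ attain the minimum. The $\beta$-regret is $(\mathrm{COST}-\beta\,\mathrm{OPT})/T$.

**Definition 2.2.** An *$(M,q)$-reduction* knows $n$, $T$, and $\alpha$, and has permanent access to a random string $\omega$. On period $t$ it receives the multiset $\{w_1,\dots,w_{t-1}\}$ and a memory word in $\{0,1\}^M$. It makes at most $q$ adaptive calls to $A$ and plays a vector $s_t$. It then sees $w_t$ and writes a new memory word. Everything else is erased. For every problem and every $\alpha$-oracle, $s_t$ must belong to $\mathcal S$.

Consider the oracle that always returns the all-ones vector $\mathbf 1$. It is valid both for $\{\mathbf 1\}$ and for $\{\mathbf 1,\mathbf 1/\alpha\}$, so a reduction must play $\mathbf 1$ on both. Hence vanishing $\beta$-regret requires $\beta\ge\alpha$.

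We use two Chernoff bounds, which hold for hypergeometric variables $X$ by [13]:
$$\Pr[X<\mu/2]\le e^{-\mu/8}\ \text{ if } \mathrm E X\ge\mu,\qquad \Pr[X\ge2\mu]\le e^{-\mu/3}\ \text{ if }\mathrm EX\le\mu. \tag{2.1}$$

We also use the basic fact behind [15]. If $p$ is uniform on $[0,\sqrt T]^n$, then
$$\text{the laws of } L_{t-1}+p \text{ and } L_t+p \text{ are within } 1/\sqrt T \text{ in total variation.} \tag{2.2}$$

## 3. Difficulty of following the leader

Our main theorem is the following.

**Theorem 3.1.** *There is an absolute constant $C_0$ with the following property. Let $\alpha>1$ and $\epsilon=\min\{1,\alpha-1\}$, and suppose that*
$$\Delta:=\frac{C_0\,(M+\log(qn))\log^5n}{\epsilon^2n}\le1 .$$
*Then for every $T\ge n$ and every $(M,q)$-reduction there are a problem, an $\alpha$-oracle, and a sequence of standard basis vectors and zero vectors such that*
$$\mathrm E[\mathrm{COST}]\ge T/128\qquad\text{and}\qquad\mathrm{OPT}\le\Delta T/\alpha .$$

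This gives Result 1.1 when $\Delta\le1$. When $\Delta>1$, that result follows from the two-point example in section 2.

We first describe the idea in terms of Example 1. The adversary requests a few decoys outside $E$, and then works through $E$ in small blocks. The request counts make the active block look like the decoys. Unless the oracle reveals which of these items belong to $E$, the player cannot serve the active block cheaply.

The difficulty is that the oracle is a fixed function. It does not know which block is active, and it must answer well on every input, including the indicator vector of $E$. Suppose it revealed part of $E$ whenever a query contained enough members of $E$. The player could bring a query just below the threshold using items she already knows, and then test the candidates one by one.

We prevent this by arranging the blocks in a tree. Each subtree has an extra block, its *seal*, which is requested last. The oracle reveals a subtree only when the query contains enough of its seal. An unfinished subtree therefore stays closed. Once a subtree is finished, a player who has forgotten the order cannot separate the seal from the other members, so every large sample she takes opens it. She can thus never collect many members of $E$ that remain unrevealed. The few she can collect are absorbed by the approximation ratio.

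Section 3.1 constructs the problem and the oracle, and section 3.2 constructs the sequence. Theorem 3.1 is proved in section 3.3.

### 3.1. Constructing the oracle

Put $\ell=\lceil\log n\rceil$, $B=M+\log(qn)$, and
$$b=2\ell\lceil50B\rceil,\qquad \sigma=\lceil16\ell b/\epsilon\rceil,\qquad r=\sigma\ell,\qquad N=2^{13}r,\qquad \gamma=\frac{\epsilon}{16\ell^2}.$$
Since $N=O(\ell^3B/\epsilon)$, we can choose $C_0$ so that $256N/(\gamma n)\le\Delta$. Let $H$ be the largest integer with $2^{H+1}b\le\gamma n/16$. Then $1\le H\le\ell$.

**The hidden set.** Take a complete binary tree of height $H$, and give each node $v$ a block $Q_v$ of positions. A leaf has $b$ positions. A node at height $j\ge1$ has $2^jb/\ell$ positions, which form its seal. There are also $N$ decoy positions. Place all the positions in $[n]$ by a uniformly random injection. We use the same names for sets of positions and their images.

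Let $E_v$ be the union of the blocks in the subtree of $v$. At height $j$ we have $|E_v|=2^jb(1+j/\ell)$, so
$$|Q_v|\ge|E_v|/(2\ell). \tag{3.1}$$
Let $E=E_{\mathrm{root}}$ and $k=|E|$. Every seal has size at most $k/\ell$, and
$$\gamma n/64<k\le2^{H+1}b\le\gamma n/16,\qquad 4N/k\le\Delta\le1. \tag{3.2}$$
In particular $k+N\le n/2$, so the injection exists.

**The decisions.** Let $\delta=2^{-\ell}$. Define the shelf costs by
$$\phi(j)=\begin{cases}\delta,& j\le0,\\ \delta\,2^{j/\sigma},&0\le j\le r,\\ 1,& j\ge r,\end{cases}\qquad\qquad \Psi(m)=\sum_{j=1}^m\phi(j).$$
For $U\subseteq[n]$ and an ordering $\pi$ of $[n]\setminus U$, let $x(U,\pi)$ be the vector that equals $\delta$ on $U$ and $\phi(j)$ on the $j$th item of $\pi$. Put $a=\alpha/(1+\epsilon)$, so that $a\ge\max\{1,\alpha/2\}$. The problem is
$$\mathcal S=\{x(U,\pi):U\subseteq E\}\ \cup\ \{x(E,\pi)/a\},$$
where $\pi$ ranges over all orderings. The second family only supplies the factor $\alpha$ in the theorem.

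Given $w\ge0$, sort the items by decreasing weight, breaking ties by index, and let $Y_j$ consist of the first $j$ items. Let $x_w(U)$ be the vector $x(U,\pi)$ for the induced ordering $\pi$, and put $V(U,w)=x_w(U)\cdot w$. Since $\phi$ is nondecreasing, this ordering is optimal for $U$. Writing $Y^\tau=\{i:w[i]>\tau\}$, we have
$$V(U,w)=\int_0^\infty\big(\delta|Y^\tau\cap U|+\Psi(|Y^\tau\setminus U|)\big)\,d\tau. \tag{3.3}$$
The integrand does not increase when $U$ grows. Hence $\min_{s\in\mathcal S}s\cdot w=V(E,w)/a$.

The next lemma says that leaving a sparse part of $E$ on the shelf costs little.

**Lemma 3.2.** *Let $U\subseteq E$. Suppose that every set $Y=Y_j\setminus U$ satisfies*
$$|Y\cap E|\le\frac{\epsilon\sigma}4+\frac{\epsilon|Y|}{8\ell}. \tag{3.4}$$
*Then $V(U,w)\le(1+\epsilon)V(E,w)$.*

*Proof.* Each nonempty $Y^\tau$ is one of the $Y_j$. Put $m=|Y|$ and $d=|Y\cap E|$. By (3.3), it suffices to show that
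$$\Psi(m)\le(1+\epsilon)\big(\delta d+\Psi(m-d)\big).$$

If $m\le2r$, then (3.4) gives $d\le\epsilon\sigma/2$. For every $j$ we therefore have
$$\phi(j)\le2^{d/\sigma}\phi(j-d)\le(1+\epsilon)\phi(j-d).$$
Summing over $1\le j\le m$ proves the claim.

If $m>2r$, then $\Psi(m)\ge m/2$, and (3.4) gives $d\le\epsilon m/4$. Hence
$$\Psi(m-d)\ge\Psi(m)-d\ge(1-\epsilon/2)\Psi(m).$$
The claim follows because $(1+\epsilon)(1-\epsilon/2)\ge1$. ∎

**The oracle.** For $Y\subseteq[n]$, let $\theta(Y)=2b+\gamma|Y|$. Say that $Y$ *opens* an internal node $v$ if
$$|Y\cap E_v|\ge\theta(Y)\qquad\text{and}\qquad|Y\cap Q_v|\ge\theta(Y)/(4\ell).$$
Let $\Gamma(Y)$ be the union of the sets $E_v$ over all nodes that $Y$ opens. On input $w$, the oracle $A$ proceeds as follows.

1. Start with $U=\emptyset$. Repeat $U\leftarrow U\cup\bigcup_{j=1}^n\Gamma(Y_j\setminus U)$ until $U$ stops changing.
2. If $V(U,w)\le(1+\epsilon)V(E,w)$, return $x_w(U)$. Otherwise return $x_w(E)$.

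Step 2 makes $A$ an $\alpha$-oracle for every injection. Step 1 evaluates $\Gamma$ at most $n(n+1)$ times.

### 3.2. Constructing the sequence

To *request* item $i$ is to present the $i$th standard basis vector. Let $D=\lfloor T/(2(k+N))\rfloor$. Since $T\ge n\ge2(k+N)$ and $N\le k$,
$$T/(8k)\le D\le T/(2k). \tag{3.5}$$

The sequence is generated on positions, independently of the injection. First, each decoy is requested a number of times drawn independently and uniformly from $\{0,\dots,2D-1\}$. The nodes are then visited in postorder. At an internal node, each member of the seal is requested $2D$ times. At a leaf there are three stages.

1. Each member is requested a number of times drawn independently and uniformly from $\{0,\dots,D-1\}$.
2. There are $D$ *sweeps*. Each sweep requests all $b$ members once, in a fresh uniformly random order.
3. Each member is requested until its total count is exactly $2D$.

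This uses at most $T$ periods. The remaining weight vectors are zero.

### 3.3. Analysis

A *moment* is specified by a leaf $v$, one of its sweeps, and one of the first $b/2$ steps of that sweep. Fix a moment, and let $L$ be the vector of request counts just before it. The vector $L$ determines both the unordered history and the number of the period.

The finished nodes form complete subtrees with roots $u_1,\dots,u_p$, where $p\le H$. We use the following notation:

- $C$ is the set consisting of the decoys and the active block $Q_v$.
- $R=[n]\setminus(C\cup E_{u_1}\cup\dots\cup E_{u_p})$. Note that $|R|\ge n/2$.
- $F=E\cap R$ is the union of the unvisited blocks. It includes the seals of all proper ancestors of $v$.

Define the *view* to be $(\omega,L,C,E_{u_1},\dots,E_{u_p})$. The vector $L$ equals $2D$ on each $E_{u_i}$ and zero on $R$. Permuting the items within any one of these sets leaves the view unchanged. Conditional on the view, each $Q_{u_i}$ is therefore a uniform subset of $E_{u_i}$ of its prescribed size. Likewise, $F$ and each unvisited block are uniform subsets of $R$ of their prescribed sizes.

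We simulate the oracle from the view alone. Let
$$\Gamma_0(Y)=\bigcup\{E_{u_i}:|Y\cap E_{u_i}|\ge\theta(Y)\}.$$
Let $A_0$ run step 1 with $\Gamma_0$ in place of $\Gamma$, and then always return $x_w(U)$. Call a set $Y$ *typical* if $\Gamma(Y)=\Gamma_0(Y)$ and $|Y\cap F|\le\theta(Y)/4$.

**Lemma 3.3.** *Conditional on the view, a fixed set $Y$ fails to be typical with probability at most $n2^{-8B}$.*

*Proof.* Write $\theta=\theta(Y)$. We consider the finished subtrees first.

If $|Y\cap E_{u_i}|<\theta$, then $Y$ opens no node in the subtree of $u_i$.

If $|Y\cap E_{u_i}|\ge\theta$, then $u_i$ is internal, because $\theta>b$. By (3.1), the mean of $|Y\cap Q_{u_i}|$ is at least $\theta/(2\ell)$. By (2.1), $Y$ opens $u_i$ except with probability $e^{-\theta/(16\ell)}$. Opening descendants of $u_i$ then adds nothing to $\Gamma(Y)$.

Every other internal node $u$ has an unvisited seal. By (3.2),
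$$\mathrm E|Y\cap Q_u|\le|Y|\,\frac{k/\ell}{n/2}\le\frac{\theta}{8\ell}.$$
So $Y$ opens $u$ with probability at most $e^{-\theta/(24\ell)}$.

Finally, $\mathrm E|Y\cap F|\le\theta/8$, so $|Y\cap F|>\theta/4$ with probability at most $e^{-\theta/24}$.

There are at most $n$ exceptional events. Each has probability at most $e^{-b/(12\ell)}\le2^{-8B}$. ∎

**Lemma 3.4.** *If every set on which $A_0(w)$ evaluates $\Gamma_0$ is typical, then $A(w)=A_0(w)$.*

*Proof.* The two executions of step 1 agree, and they end with the same set $U\subseteq E$. Each set $Y=Y_j\setminus U$ is examined in the last iteration. It is therefore typical and satisfies $\Gamma_0(Y)\subseteq U$.

If $|Y\cap E_{u_i}|\ge\theta(Y)$ for some $i$, then $E_{u_i}$ would both lie in $U$ and meet $Y$. This is impossible. Since $E$ is the union of the sets $E_{u_i}$, $Q_v$, and $F$, we obtain
$$|Y\cap E|\le H\theta(Y)+b+\theta(Y)/4\le2\ell\,\theta(Y)\le\frac{\epsilon\sigma}4+\frac{\epsilon|Y|}{8\ell}.$$
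By Lemma 3.2, step 2 returns $x_w(U)$. ∎

For each word $\mu\in\{0,1\}^M$, run one period of the reduction with random string $\omega$, the history given by $L$, memory $\mu$, and oracle $A_0$. Let $s^\mu$ be its output. If the run is undefined or exceeds $q$ calls, stop it and put $s^\mu=\mathbf 1$. Define
$$Z^\mu=\{i\in C:\ s^\mu[i]<\max\nolimits_j s^\mu[j]\}$$
if this set has at most $2r$ members, and put $Z^\mu=\emptyset$ otherwise. These objects are all functions of the view.

The next lemma says that no memory word lets the player locate much of the active block.

**Lemma 3.5.** *With probability at least $3/4$, every word $\mu$ satisfies $|Z^\mu\cap Q_v|<b/4$.*

*Proof.* Condition on $\omega$, on $C$, on the sets $E_{u_i}$, and on the number of sweep requests made so far to each position of the active leaf. The bijection from the decoy and active positions to $C$ is still uniform. The counts at these positions are independent of one another and of the bijection.

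A decoy's count is uniform on $\{0,\dots,2D-1\}$. An active position's count is uniform on an interval of $D$ integers within that range. The joint law of the counts and the bijection is therefore at most $2^b$ times an ideal law, under which all these counts are independent and uniform on $\{0,\dots,2D-1\}$.

Under the ideal law, $Q_v$ is a uniform $b$-subset of $C$, independent of $L$ and hence of $Z^\mu$. A union bound over sets of $\lceil b/4\rceil$ active positions gives
$$\Pr\nolimits_{\mathrm{ideal}}\big[|Z^\mu\cap Q_v|\ge b/4\big]\le2^b(2r/N)^{b/4}=2^{-2b}.$$
Returning to the true law and summing over $\mu$ bounds the failure probability by $2^{M-b}\le1/4$. ∎

*Proof of Theorem 3.1.* Fix a moment. The $2^M$ simulated runs evaluate $\Gamma_0$ on at most $2^Mqn(n+1)$ sets, all determined by the view. By Lemma 3.3, the probability that one of them is not typical is at most
$$2^Mqn^2(n+1)2^{-8B}\le1/4.$$
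So with probability at least $1/2$, all these sets are typical and the conclusion of Lemma 3.5 holds. Call this event $\mathcal G$.

Suppose that $\mathcal G$ occurs, and let $\mu$ be the actual memory word. By Lemma 3.4 and induction on the calls, the actual run agrees with the simulated run for $\mu$. The reduction thus plays $s^\mu$, which must be feasible.

A feasible vector is below its maximum only on a subset of $E$ and on fewer than $r$ further items. Since $E\cap C=Q_v$ and $b\le r$, at most $2r$ of these items lie in $C$. Hence $Z^\mu$ is exactly the set of such items in $C$.

The vector $s^\mu$ cannot have the form $x(E,\pi)/a$, since then $Z^\mu$ would contain $Q_v$. Its maximum is therefore 1, and it equals 1 on all but fewer than $b/4$ members of $Q_v$.

The event $\mathcal G$ and the decision are determined by $\omega$, the injection, and the earlier requests. Given these, the next request is uniform on more than $b/2$ members of $Q_v$. On $\mathcal G$, its conditional expected cost is thus at least $1/2$. The expected cost at each moment is therefore at least $1/4$.

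There are $2^HDb/2\ge Dk/4$ moments. By (3.5), the expected total cost, over the construction and $\omega$, is at least $Dk/16\ge T/128$. Fix an injection and a sequence for which the expectation over $\omega$ is at least this large.

It remains to bound the optimum. Every item is requested at most $2D$ times, and $\delta k\le1$. Playing any decision $x(E,\pi)/a$, and using (3.2) and (3.5), we get
$$\mathrm{OPT}\le\frac{2D(\delta k+N)}a\le\frac{4DN}{a}\le\frac{4NT}{\alpha k}\le\frac{\Delta T}\alpha .\qquad∎$$

The proof makes no use of how the memory word was computed. The theorem holds even if the word is written by an unbounded helper who knows the problem and the entire ordered past.

## 4. Matching algorithms

We begin with the simplest rule. Since $y\le\log(1+y)$ for $y\in[0,1]$, each coordinate satisfies
$$\sum_{t=1}^T\frac{w_t[i]}{1+L_{t-1}[i]}\le\log(1+T). \tag{4.1}$$

**Observation 4.1.** *Playing $s_t=A(\mathbf 1+L_{t-1})$ gives $\mathrm{COST}\le\alpha n\log(1+T)\,(\mathrm{OPT}+n)$.*

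*Proof.* For every $i$,
$$s_t[i](1+L_{t-1}[i])\le s_t\cdot(\mathbf 1+L_{t-1})\le\alpha(n+\mathrm{OPT}).$$
Apply (4.1) and sum over $i$. ∎

Here each doubling of a coordinate of $L_t$ may cost the player about $\alpha\,\mathrm{OPT}$. Both algorithms below reduce this charge by a factor of roughly $m$.

### 4.1. Using more calls

Think of the oracle's answers on a fixed grid as a fixed set of decisions. Hannan's rule would work on this set, but it is too large to search. We add a penalty that confines the leader to a small Hamming ball around the current total and changes slowly as the ball moves. Related searches over Hamming balls are used in local Lipschitz filters [16].

Let $\Lambda=\lceil\log(T+n\sqrt T+1)\rceil$ and $\mathcal Y=\{1,2,4,\dots,2^\Lambda\}^n$. Obtain $y_t\in\mathcal Y$ by rounding each coordinate of $\mathbf 1+L_t$ up to a power of two. Write $d(\cdot,\cdot)$ for Hamming distance, and define
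$$P(v,y')=\min_{y\in\mathcal Y}\left\{A(y)\cdot v+2^{\Lambda d(y,y')/m}\right\}.$$
Let $s(v,y')=A(y)$ for a minimizing $y$, with ties broken in a fixed way.

**Algorithm 4.2.** *Draw $p$ uniformly from $[0,\sqrt T]^n$. On period $t$, play $s(L_{t-1}+p,\,y_{t-1})$.*

**Theorem 4.3.** *For $1\le m\le n$, Algorithm 4.2 is a $(0,(1+n\Lambda)^m)$-reduction, and*
$$\mathrm E[\mathrm{COST}]\le\left(1+\frac{n\Lambda^2}m\right)\left(2\alpha(\mathrm{OPT}+n)+n\sqrt T+1\right)+\sqrt T .$$

*Proof.* The choice $y=y_{t-1}$ has objective value at most $T+n\sqrt T+1\le2^\Lambda$. Every minimizer is therefore within distance $m$ of $y_{t-1}$. There are at most $(1+n\Lambda)^m$ such points, which bounds the number of calls.

Put $v_t=L_t+p$ and $G=2\alpha(\mathrm{OPT}+n)+n\sqrt T+1$. Since $L_t\le y_{t-1}\le2(\mathbf 1+L_T)$, the same choice of $y$ shows that $P(v_t,y_{t-1})\le G$.

Evaluating at $v_{t-1}$ the minimizer for $v_t$ gives
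$$s(v_t,y_{t-1})\cdot w_t\le P(v_t,y_{t-1})-P(v_{t-1},y_{t-1}). \tag{4.2}$$

Let $d_t=d(y_{t-1},y_t)$. The triangle inequality and the nonnegativity of costs give $P(v_t,y_t)\ge2^{-\Lambda d_t/m}P(v_t,y_{t-1})$. Hence
$$P(v_t,y_{t-1})-P(v_t,y_t)\le\Lambda d_tG/m.$$
Each coordinate of $y_t$ changes at most $\Lambda$ times, so $\sum_td_t\le n\Lambda$. Summing (4.2), we obtain
$$\sum_ts(v_t,y_{t-1})\cdot w_t\le G+n\Lambda^2G/m.$$
The vectors $y_t$ do not depend on $p$. By (2.2), replacing $v_t$ by $v_{t-1}$ on the left increases the expectation by at most $\sqrt T$. ∎

### 4.2. Using memory

The second algorithm keeps a *cap* $z[i]$ on the cost of each coordinate. Most caps take a default value inversely proportional to $1+L_{t-1}[i]$. The memory holds a short list of exceptions.

To meet the caps we use a version of Garber's separation-or-decomposition procedure [9]; see also [3, 11]. We include a proof of the form we need.

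**Lemma 4.4.** *Given $z\in[0,1]^n$ and an integer $K\ge1$, at most $\lceil2K^2\ln n\rceil$ calls suffice to find one of the following:*

*(a) a distribution on $\mathcal S$ whose mean is at most $z+\mathbf 1/K$;*

*(b) a* cut, *that is, a probability vector $p$ supported on $I=\{i:z[i]<1\}$ such that $p\cdot z\le\alpha\,p\cdot s$ for all $s\in\mathcal S$.*

*Proof.* If $I$ is empty, any oracle answer gives (a). Otherwise, run exponential weights on $I$ for $J=\lceil2K^2\ln n\rceil$ rounds. When its distribution is $p$, give it the gain vector $A(p)-z$. If some round has $p\cdot A(p)>p\cdot z$, then $p$ is a cut.

If no round does, the total gain is nonpositive. For gains in $[-1,1]$, exponential weights has regret at most $\sqrt{2J\ln n}\le J/K$ [4, Theorem 2.2]. The uniform distribution on the oracle's answers then satisfies (a). ∎

Let $K=\lceil\sqrt T\rceil$ and $\nu=(1+T)^{1/m}-1$. The memory contains a list $R\subseteq[n]$, initially empty, and a counter $g_i\in\{0,\dots,K\}$ for each $i\in R$. On period $t$, the caps are
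$$z[i]=\begin{cases}g_i/K,& i\in R,\\[1mm] \min\left\{1,\dfrac{(1+\nu)^{|R|}}{1+L_{t-1}[i]}\right\},& i\notin R.\end{cases}$$

**Algorithm 4.5.** *On period $t$, do the following.*

1. *Apply Lemma 4.4 to the current caps. If it returns a distribution, go to step 3.*
2. *Otherwise, draw a coordinate $i$ from the cut. If $i\in R$, increment $g_i$. If $i\notin R$, then with probability $1/(1+L_{t-1}[i])$ insert $i$ into $R$ with $g_i=0$. Return to step 1.*
3. *Play a sample from the distribution and observe $w_t$.*
4. *Draw coordinate $i$ with probability $w_t[i]$, and no coordinate with the remaining probability. If $i\in R$ and $g_i>0$, decrement $g_i$.*

The insertion rule resembles sample-and-hold [7]. Here the sampled stream comes from the oracle's cuts rather than from the requests.

**Theorem 4.6.** *Let $\Lambda=\log(1+T)\le m\le n$. With a polynomial limit on its loop, Algorithm 4.5 is an $(O(m\log(nT)),\mathrm{poly}(n,T))$-reduction, and*
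$$\mathrm E[\mathrm{COST}]\le\frac{2\alpha n\Lambda^2}m\,\mathrm{OPT}+O\big(\alpha n\Lambda^2(n+\sqrt T)\big).$$

*Proof.* Cuts avoid coordinates whose cap is 1. Thus no counter exceeds $K$. When $|R|=m$, every unlisted cap is 1, so the list never grows further. This bounds the memory.

Within a period, step 2 changes the state at most $m(K+1)$ times, and each execution changes it with probability at least $1/(1+T)$. The expected number of cuts in a period is therefore at most $m(K+1)(T+1)$. Stop the loop after $T^2$ times this number and play any oracle answer. By Markov's inequality, this happens on some period with probability at most $1/T$. It adds at most 1 to the expected cost, so we may analyze the algorithm without the limit.

Let $z_t$ be the caps at step 3 of period $t$. Split $\sum_tz_t\cdot w_t$ into the part $C_1$ from coordinates listed at the time and the part $C_2$ from unlisted coordinates. Then
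$$\mathrm E[\mathrm{COST}]\le\mathrm E[C_1+C_2]+T/K.$$
Let $\lambda$ be the final value of $(1+\nu)^{|R|}$. By (4.1),
$$C_2\le\lambda n\Lambda. \tag{4.3}$$

Assign to each draw $i$ in step 2 the *score* $z[i]-\alpha s^*[i]$, computed before the update. By the definition of a cut, each score has nonpositive conditional mean. The scores are bounded and the expected number of draws is finite, so the expected total score is nonpositive. We now bound from below the contributions of the two kinds of draw.

*Draws of listed coordinates.* Charge $g/K$ to a decrement from $g$ to $g-1$. The expected total charge is $\mathrm EC_1$. Pair each decrement with the latest preceding increment of the same counter from $g-1$ to $g$. That increment has score equal to the charge minus $1/K+\alpha s^*[i]$.

There are at most $T$ decrements, and coordinate $i$ has at most $L_T[i]$ of them in expectation. At most $mK$ increments are unpaired, and each has score at least $-\alpha$. The expected contribution of these draws is thus at least
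$$\mathrm EC_1-T/K-\alpha\,\mathrm{OPT}-\alpha mK.$$

*Draws of unlisted coordinates.* Here $z[i]<1$, so $z[i]$ equals $(1+\nu)^{|R|}$ times the probability of insertion. The expected sum of these caps is therefore the expected sum of $(1+\nu)^{|R|}$ over all insertions. This is a geometric sum, with expectation $\mathrm E[\lambda-1]/\nu$.

Each such draw of $i$ inserts it with probability at least $1/(1+L_T[i])$. So $i$ is drawn while unlisted at most $1+L_T[i]$ times in expectation. The expected contribution of these draws is thus at least
$$\mathrm E[\lambda-1]/\nu-\alpha(n+\mathrm{OPT}).$$

Adding the two contributions gives
$$\mathrm EC_1+\mathrm E[\lambda-1]/\nu\le G:=2\alpha\,\mathrm{OPT}+\alpha n+\alpha mK+T/K.$$
Since $m\ge\Lambda$, we have $\nu=2^{\Lambda/m}-1\le\Lambda/m$. Combining these bounds with (4.3),
$$\mathrm E[C_1+C_2]\le\max\{1,\nu n\Lambda\}\,G+n\Lambda\le\frac{n\Lambda^2}m\,G+n\Lambda .$$
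The stated bound follows. ∎

Theorems 4.3 and 4.6 give Result 1.2. If all $n$ coordinates are listed from the start, only the first kind of draw occurs, and the proof gives $\mathrm E[\mathrm{COST}]\le\alpha\,\mathrm{OPT}+O(\alpha n\sqrt T)$. Thus $O(n\log T)$ bits recover the exact ratio of [14]. By Theorem 3.1, that much memory is necessary for an efficient reduction, up to logarithmic factors.

## 5. Conclusions and open problems

With exact best responses, the order of the past is irrelevant to efficient no-regret play. With approximate best responses, ignoring it costs a factor nearly linear in the dimension. Up to logarithmic factors, the loss is $n/(M+\log q)$ for a player with $M$ bits of memory and $q$ calls per period. This answers the question of [14] about Hannan's approach in the black-box setting of that paper.

Our lower bound is an oracle bound. It remains open whether an explicit problem exhibits the same separation under a standard complexity assumption. We have also not determined the right dependence on $\alpha-1$ as it tends to zero, or the tradeoffs for maximization problems and for problems with 0/1 cost vectors.

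## Appendix. Approximation algorithms cannot be made into exact optimizers

One might hope to convert any approximation algorithm into one of the special kinds for which Hannan's rule works. The following rules this out for exact optimization over a fixed range of distributions, even when a regularizer is allowed.

**Corollary A.1.** *Suppose that, for every $n$-dimensional problem and $\alpha$-oracle, a randomized procedure maps each $w\ge0$ to a decision using at most $q$ calls. Let $x(w)$ be the mean of this decision, and assume the following.*

*(i) For all $w$, $x(w)\cdot w\le\beta\min_{s\in\mathcal S}s\cdot w$.*

*(ii) There is a real function $\psi$ on $X=\{x(v):v\ge0\}$, which may depend on the problem and the oracle, such that $x(w)$ minimizes $x\cdot w+\psi(x)$ over $X$ for every $w$.*

*Let $\Delta$ be as in Theorem 3.1 with $M=0$. If $\Delta\le1$, then $\beta\ge\alpha/(128\Delta)$.*

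*Proof.* The function $u(w)=\min_{x\in X}\{x\cdot w+\psi(x)\}$ is concave, Lipschitz, and nondecreasing, and $x(w)$ is a supergradient at $w$. By (i),
$$u(w)-u(0)=\int_0^1x(\tau w)\cdot w\,d\tau\le\beta\min_{s\in\mathcal S}s\cdot w.$$
Now follow the argument of [15]. Draw $p$ uniformly from $[0,\sqrt T]^n$, and on period $t$ run the procedure on $L_{t-1}+p$. This is a $(0,q)$-reduction. Concavity gives
$$\sum_tx(L_t+p)\cdot w_t\le u(L_T+p)-u(p)\le\beta(\mathrm{OPT}+n\sqrt T).$$
By (2.2), $\mathrm E[\mathrm{COST}]\le\beta\,\mathrm{OPT}+(\beta n+1)\sqrt T$. Apply Theorem 3.1, divide by $T$, and let $T\to\infty$. ∎
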